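\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\sumi}{\sum_{i=1}^n}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Intrinsic Equivalence of Informations]{Intrinsic Equivalence of Informations Characterizes Bregman Divergences and Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chodrow showed that Bregman divergences are the only ones for which the average divergence of data from their arithmetic mean is a Jensen gap.
We ask what happens when there is no arithmetic mean and the divergence selects its own centroid by minimization.
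For regular divergences on a manifold we find all solutions.
If the function in the Jensen gap has a critical point, then the manifold is a convex set in suitable global coordinates, the divergence is Bregman, and the centroid is the mean.
Otherwise the divergence has a conical form, and every regular divergence is a cross-section of such a cone.
It follows that a bias--variance identity at a single reference point already forces a regular divergence to be Bregman.
For squared distances on metric spaces, with no smoothness assumed, the same one-point identity instead characterizes the centroid-closed subsets of Euclidean cones.
\end{abstract}

\maketitle

\section{Introduction}

A differentiable, strictly convex function $\Phi$ on an open convex set $C\subseteq\R^\ell$ generates the Bregman divergence \cite{bregman}
\begin{align*}
 d_\Phi(u,v)=\Phi(u)-\Phi(v)-\nabla\Phi(v)\cdot(u-v)\;.
\end{align*}
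Given points $x_1,\ldots,x_n$ with probability weights $\mu_1,\ldots,\mu_n$, a divergence $d$, and a function $\phi$, there are three things one might ask of a central point $y$:
\begin{itemize}
 \item that $y$ be the arithmetic mean $\sum_i\mu_ix_i$;
 \item that $y$ minimize the average divergence $\sum_i\mu_id(x_i,y)$;
 \item that the average divergence from $y$ equal the Jensen gap,
 \begin{align}
  \sumi\mu_id(x_i,y)=\sumi\mu_i\phi(x_i)-\phi(y)\;. \label{eq:equiv}
 \end{align}
\end{itemize}
When $d=d_\phi$, one point meets all three requirements \cite{bmdg}.
Banerjee, Guo and Wang \cite{bgw} proved, under smoothness hypotheses, that compatibility of the first two characterizes Bregman divergences.
Chodrow \cite{chodrow} proved the same for the first and the third.
The remaining pair is the only one that does not presuppose a linear structure.
It is therefore the one available for data on manifolds and metric spaces.

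The closest result we know is due to Heskes \cite{heskes}, who showed that a continuous loss with a clean bias--variance decomposition is a Bregman divergence after a change of variables.
His hypothesis concerns both arguments of the loss, and it includes \eqref{eq:equiv}, at the minimizer $y$, with $\phi=d(\cdot,z)$ for \emph{every} point $z$.
The axioms of Hu and Wang \cite{huwang} for Jensen gaps take the arithmetic mean as given.
In the language of elicitation, our condition says that the Bayes risk of the score $d(x,y)-\phi(x)$ equals $-\phi$ evaluated at the Bayes act.
Bayes risks that are functions of the Bayes act appear as an exceptional case in the complexity bounds of Frongillo and Kash \cite{fk}.
In geometry, cone structures have been derived from differential equations along geodesics, in complete Riemannian manifolds \cite{tashiro} and under Alexandrov curvature bounds \cite{ab}, and from a given scaling operation \cite{lm}.

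This note determines when the minimizer satisfies \eqref{eq:equiv}.
Theorem~\ref{thm:main} classifies the regular solutions on manifolds, and shows that one function $\phi$ with a minimum, tested only on pairs of points, is enough to produce a global linear structure.
Theorem~\ref{thm:metric} treats squared distances, and obtains a cone with no curvature bound, geodesics, or scaling operation assumed.

\section{Centroids and Two Informations}

A \emph{divergence} on a set $M$ is a function $d:M\times M\to[0,\infty)$ that vanishes exactly on the diagonal.
A \emph{weighted collection} consists of finitely many points $x_1,\ldots,x_n\in M$ and a probability vector $\mu$.

\begin{definition}[Centroid]
A \emph{centroid} of a weighted collection is a global minimizer of $y\mapsto\sum_i\mu_id(x_i,y)$.
\end{definition}

At a centroid, the two sides of \eqref{eq:equiv} are the analogues of the divergence information and the Jensen gap information of \cite{chodrow}.

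\begin{definition}[Intrinsic Information Equivalence]
A function $\phi:M\to\R$ and a divergence $d$ satisfy \emph{intrinsic information equivalence} if \eqref{eq:equiv} holds for every weighted collection and each of its centroids $y$.
We then call $\phi$ a \emph{potential} for $d$.
\end{definition}

Until Section~\ref{sec:metric}, $M$ is a connected smooth manifold of dimension $\ell\geq1$ without boundary.
We write $\partial_1d$ and $\partial_2d$ for the differentials of $d$ in its two arguments.

\begin{definition}[Regular Divergence]
A divergence $d$ on $M$ is \emph{regular} if:
\begin{enumerate}
 \item[(R1)] $d$ is smooth, and the Hessian $g_y$ of $d(y,\cdot)$ at $y$ is positive-definite for each $y$;
 \item[(R2)] $x_j\to x$ and $d(x_j,y_j)\to0$ together imply $y_j\to x$;
 \item[(R3)] for each $x$, the function $y\mapsto d(x,y)+d(y,x)$ has compact sublevel sets.
\end{enumerate}
\end{definition}

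Thus $g$ is a Riemannian metric.
Differentiating the identity $\partial_2d(y,y)=0$ gives
\begin{align}
 \partial_1\partial_2d(y,y)=-g_y\;. \label{eq:mixed}
\end{align}
We do not assume that centroids always exist or that they are unique.
The two families of solutions are the following.

\begin{definition}[Bregman Pair]
The pair $(\phi,d)$ is a \emph{Bregman pair} if there is a diffeomorphism $\theta$ from $M$ onto an open convex set $C\subseteq\R^\ell$ such that
\begin{align*}
 \phi=\Phi\circ\theta\;,\qquad d(x,y)=d_\Phi(\theta(x),\theta(y))\;,
\end{align*}
where $\Phi$ is smooth with positive-definite Hessian and $\norm{\nabla\Phi(v)}\to\infty$ as $v$ approaches any boundary point of $C$.
\end{definition}

The boundary condition is the usual Legendre condition \cite{bb}.
It holds for the generators of the Mahalanobis, Kullback--Leibler and Itakura--Saito divergences on their natural open domains.
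The divergence of any Bregman pair is regular.
Condition (R2) holds because $d_\Phi(u,\cdot)$ increases along rays from $u$.
Condition (R3) holds because $d_\Phi(\cdot,u)$ grows at least linearly, while convexity gives $d_\Phi(u,v)\geq\delta\norm{\nabla\Phi(v)}-c$ for constants $\delta,c>0$ depending on $u$.

\begin{definition}[Conical Pair]
The pair $(\phi,d)$ is a \emph{conical pair} if there are a manifold $N$ of dimension $\ell-1$, a diffeomorphism $(r,\omega)$ from $M$ onto an open subset of $(0,\infty)\times N$ meeting each ray $(0,\infty)\times\{q\}$ in an interval, and a smooth function $\kappa:M\times N\to\R$ such that
\begin{align}
 d(x,y)=\phi(x)-\phi(y)-r(y)\left[\kappa(x,\omega(y))-\kappa(y,\omega(y))\right]\;. \label{eq:conical}
\end{align}
\end{definition}

A Bregman divergence pairs $x$ linearly with all $\ell$ dual coordinates $\nabla\Phi$ of $y$.
Formula \eqref{eq:conical} retains linearity in just one of them, the radius $r$.
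The next example shows that the other $\ell-1$ directions are unconstrained.

\begin{example}\label{ex:cone}
Let $d_N$ be any regular divergence on a manifold $N$.
On $M=(0,\infty)\times N$, set $\phi(a,p)=a$ and
\begin{align*}
 d\big((a,p),(b,q)\big)=a-b+b\log\frac ba+b\,d_N(p,q)\;.
\end{align*}
This is a conical pair with $\kappa((a,p),q)=\log a-d_N(p,q)$.
It is regular, because its first three terms form a regular divergence on $(0,\infty)$, and its restriction to $a=b=1$ is $d_N$.
A centroid $(b,q)$ satisfies $\log b=\sum_i\mu_i[\log a_i-d_N(p_i,q)]$, from which \eqref{eq:equiv} follows.
If $N$ is a circle and $d_N(p,q)=1-\cos(p-q)$, then $M$ is a cylinder, so $d$ is not Bregman in any coordinates.
\end{example}

\section{Main Result}

\begin{theorem}\label{thm:main}
Let $d$ be a regular divergence on $M$ and let $\phi:M\to\R$ be differentiable.
The following are equivalent:
\begin{enumerate}
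 \item $(\phi,d)$ satisfies intrinsic information equivalence;
 \item equation \eqref{eq:equiv} holds at the centroids of all two-point collections;
 \item $(\phi,d)$ is a Bregman pair or a conical pair.
\end{enumerate}
When these hold, the pair is Bregman if $\phi$ has a critical point, and conical if it has none.
\end{theorem}

In particular, if a differentiable potential attains its minimum, then every collection has a unique centroid, namely its arithmetic mean in the coordinates $\theta$.
On a compact manifold, no regular divergence has a differentiable potential.

The proof has two stages.
We first convert \eqref{eq:equiv} into a differential equation along the gradient $\xi=g^{-1}D\phi$ of $\phi$, and then integrate that equation.
The first stage is in the spirit of Osband's principle \cite{osband,fz}, which relates the gradient of a score to other functions whose expectation vanishes at the minimizer.

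\begin{lemma}\label{lm:euler}
If condition (2) holds, then $\phi$ is smooth and
\begin{align}
 \partial_2d(x,y)[\xi(y)]=d(x,y)-\phi(x)+\phi(y)\qquad\text{for all }x,y\in M\;. \label{eq:euler}
\end{align}
Conversely, if any vector field $\xi$ satisfies \eqref{eq:euler}, then condition (1) holds.
\end{lemma}

\begin{proof}
For the converse, note that $\sum_i\mu_i\partial_2d(x_i,y)=0$ at a centroid $y$.
Averaging \eqref{eq:euler} over the data then gives \eqref{eq:equiv}.

Now assume (2), fix $x$ and $y$, and work in a chart around $y$.
Put $p(w)=\partial_2d(w,y)$.
We have $p(y)=0$, and $Dp(y)=-g_y$ by \eqref{eq:mixed}.
By the inverse function theorem, for small $\epsilon>0$ there is a point
\begin{align*}
 x_\epsilon=y+\epsilon\,g_y^{-1}p(x)+o(\epsilon)\qquad\text{with}\qquad p(x_\epsilon)=-\epsilon\,p(x)\;.
\end{align*}
Thus $y$ is a critical point of $L_\epsilon=\epsilon\,d(x,\cdot)+d(x_\epsilon,\cdot)$.

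We check that it is a global minimizer when $\epsilon$ is small.
Let $B$ be a closed coordinate ball centered at $y$ on which $d(y,\cdot)$ has positive-definite Hessian.
For small $\epsilon$ the same is true of $L_\epsilon$, so $y$ minimizes $L_\epsilon$ on $B$.
By (R2), there is $c>0$ such that $L_\epsilon(w)\geq d(x_\epsilon,w)\geq c$ for all $w\notin B$ and all small $\epsilon$.
Since $L_\epsilon(y)\to0$, the point $y$ is a centroid of $x$ and $x_\epsilon$ with weights in the ratio $\epsilon:1$.

Writing $V(w)=d(w,y)-\phi(w)+\phi(y)$, condition (2) now reads $\epsilon V(x)+V(x_\epsilon)=0$.
Since $V(y)=0$ and $DV(y)=-D\phi(y)$, dividing by $\epsilon$ and letting $\epsilon\to0$ gives
\begin{align*}
 V(x)=D\phi(y)\left[g_y^{-1}p(x)\right]=p(x)[\xi(y)]\;,
\end{align*}
which is \eqref{eq:euler}.
For fixed $y$, this equation expresses $\phi(x)$ as a smooth function of $x$.
\end{proof}

In Lemmas~\ref{lm:k}--\ref{lm:cone} we assume \eqref{eq:euler}, so that $\phi$ and $\xi$ are smooth.
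Fix $x_0\in M$, and attach to each $y\in M$ the smooth function
\begin{align*}
 k_y(x)=\left[\phi(x)-d(x,y)\right]-\left[\phi(x_0)-d(x_0,y)\right]\;.
\end{align*}
Direct substitution gives
\begin{align}
 d(x,y)&=\phi(x)-\phi(y)-\left[k_y(x)-k_y(y)\right]\;, \label{eq:k1}\\
 d(x,y)+d(y,x)&=(k_y-k_x)(y)-(k_y-k_x)(x)\;. \label{eq:k2}
\end{align}
By \eqref{eq:k2}, distinct points $y$ give distinct functions $k_y$.

\begin{lemma}\label{lm:k}
If $t\mapsto y_t$ is an integral curve of $-\xi$, then $k_{y_t}=e^{-t}k_{y_0}$.
Moreover, $k_z=0$ if and only if $z$ is a critical point of $\phi$.
\end{lemma}

\begin{proof}
Subtracting \eqref{eq:euler} at $x$ from \eqref{eq:euler} at $x_0$ shows that the derivative of $y\mapsto k_y(x)$ along $\xi$ is $k_y(x)$.
This proves the first claim, and also shows that $k_z=0$ when $\xi(z)=0$.
If $k_z=0$, then $\phi-d(\cdot,z)$ is constant, so $\phi$ has a minimum at $z$.
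\end{proof}

\begin{lemma}\label{lm:ray}
Suppose that $k_z=\lambda k_y$ with $0\leq\lambda<1$.
Then the integral curve $y_t$ of $-\xi$ starting at $y$ is defined for all $t\geq0$ with $e^{-t}>\lambda$, and $y_t\to z$ as $e^{-t}\downarrow\lambda$.
If $\lambda>0$, then $y$ and $z$ lie on the same orbit of $\xi$.
\end{lemma}

\begin{proof}
Consider any $t>0$ at which $y_t$ is defined and $s=e^{-t}>\lambda$.
We have $k_{y_t}=sk_y$.
Applying \eqref{eq:k2} to $y_t$ and $y$ gives $(1-s)[k_y(y)-k_y(y_t)]\geq0$, so $k_y(y_t)\leq k_y(y)$.
Applying it to $z$ and $y_t$ then gives
\begin{align*}
 d(z,y_t)+d(y_t,z)=(s-\lambda)\left[k_y(y_t)-k_y(z)\right]\leq(s-\lambda)\left[k_y(y)-k_y(z)\right]\;.
\end{align*}
By (R3) the curve stays in a compact set, so it can be continued as long as $s>\lambda$.
By (R2) it converges to $z$ as $s\downarrow\lambda$.
When $\lambda>0$ this happens in finite time, so the curve passes through $z$.
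\end{proof}

The next lemma uses the classical fact that a function which is homogeneous of degree one and differentiable at the origin is linear.

\begin{lemma}\label{lm:apex}
If $\phi$ has a critical point, then the functions $k_y$, $y\in M$, span a space of dimension at most $\ell$.
\end{lemma}

\begin{proof}
Let $z$ be a critical point, so that $k_z=0$.
The differential of $w\mapsto k_w(x)$ at $z$ is $\partial_2d(x_0,z)-\partial_2d(x,z)$.
By \eqref{eq:mixed}, these covectors fill an open set as $x$ varies near $z$.
We can therefore choose $x_1,\ldots,x_\ell$ so that the map
\begin{align*}
 \eta:M\to\R^\ell\;,\qquad\eta(w)=\big(k_w(x_1),\ldots,k_w(x_\ell)\big)\;,
\end{align*}
is a chart near $z$, with $\eta(z)=0$.
For each $x\in M$ there is then a vector $\theta(x)\in\R^\ell$ with
\begin{align*}
 k_w(x)=\theta(x)\cdot\eta(w)+o(\norm{\eta(w)})\qquad\text{as }w\to z\;.
\end{align*}
Let $y\in M$ be arbitrary.
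By Lemma~\ref{lm:ray} with $\lambda=0$, the curve $y_t$ exists for all $t\geq0$ and converges to $z$.
Lemma~\ref{lm:k} gives $\eta(y_t)=e^{-t}\eta(y)$ and
\begin{align*}
 k_y(x)=e^tk_{y_t}(x)=\theta(x)\cdot\eta(y)+o(1)\qquad\text{as }t\to\infty\;.
\end{align*}
Hence $k_y=\eta(y)\cdot\theta$ lies in the span of the components of $\theta$.
\end{proof}

\begin{lemma}\label{lm:rank}
If the functions $k_y$ span a space of dimension at most $\ell$, then $(\phi,d)$ is a Bregman pair.
\end{lemma}

\begin{proof}
Choose a basis $\theta=(\theta_1,\ldots,\theta_m)$ of the span and write $k_y(x)=\eta(y)\cdot\theta(x)$.
The map $\theta$ is smooth.
So is $\eta$, since it can be recovered linearly from the values of $k_y$ at $m$ fixed points.
By \eqref{eq:mixed}, $g=(D\theta)^TD\eta$, so $m=\ell$ and $\theta$ is a local diffeomorphism.
Equation \eqref{eq:k2} becomes
\begin{align}
 d(x,y)+d(y,x)=\big(\eta(y)-\eta(x)\big)\cdot\big(\theta(y)-\theta(x)\big)\;. \label{eq:sym}
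\end{align}
Thus $\theta$ is injective, and it is a diffeomorphism onto an open set $C$.

Put $\Phi=\phi\circ\theta^{-1}$.
Since $d(\cdot,y)$ is minimized at $y$, differentiating \eqref{eq:k1} gives $\eta=\nabla\Phi\circ\theta$.
Therefore $d(x,y)=d_\Phi(\theta(x),\theta(y))$, and the Hessian of $\Phi$ is the matrix of $g$ in the coordinates $\theta$.
If $\theta(y_j)$ converges to a boundary point of $C$, then $y_j$ leaves every compact subset of $M$.
By (R3) and \eqref{eq:sym}, it follows that $\norm{\eta(y_j)}\to\infty$.

It remains to show that $C$ is convex.
Since $d\geq0$, the supremum of the tangent affine functions of $\Phi$ is a convex function that agrees with $\Phi$ on $C$.
It is finite, and hence locally Lipschitz, on the open set $\operatorname{conv}C$.
Because $\nabla\Phi$ blows up at the boundary of $C$, no boundary point of $C$ lies in $\operatorname{conv}C$.
So $C$ is both open and closed in the connected set $\operatorname{conv}C$, and the two sets coincide.
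\end{proof}

\begin{lemma}\label{lm:cone}
If $\phi$ has no critical point, then $(\phi,d)$ is a conical pair.
\end{lemma}

\begin{proof}
Choose a dense sequence $x_1,x_2,\ldots$ in $M$, and constants $c_j>0$ decreasing so quickly that
\begin{align*}
 r(y)^2=\sum_{j=1}^\infty c_j\,k_y(x_j)^2
\end{align*}
converges with all derivatives on compact sets.
By Lemma~\ref{lm:k}, this defines a smooth function $r>0$ with $\xi r=r$, and the normalized function $k_y/r(y)$ is constant along each orbit of $\xi$.
Conversely, if $k_y/r(y)=k_z/r(z)$, then either $y=z$, or one of $k_y,k_z$ is $\lambda$ times the other with $0<\lambda<1$.
By Lemma~\ref{lm:ray}, $y$ and $z$ then lie on the same orbit.

Let $N$ be the space of orbits with the quotient topology, and let $\omega:M\to N$ be the quotient map, which is open.
Then $N$ is second countable.
It is Hausdorff because the continuous functions $k_y(x)/r(y)$, for $x\in M$, separate orbits.
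Each level set of $r$ is a hypersurface transverse to $\xi$ that meets each orbit at most once, so $\omega$ maps it homeomorphically onto an open subset of $N$.
The transition maps between level sets are given by the flow of $\xi$, and they make $N$ a smooth manifold.

The map $(r,\omega)$ is injective, and it is a local diffeomorphism by the flow-box theorem.
It carries each orbit onto an interval in a ray.
Finally, $\kappa(x,\omega(y))=k_y(x)/r(y)$ is well-defined and smooth, and \eqref{eq:k1} becomes \eqref{eq:conical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (1) implies (2).
If (2) holds, then Lemma~\ref{lm:euler} gives \eqref{eq:euler}.
Lemmas~\ref{lm:apex} and~\ref{lm:rank} apply when $\phi$ has a critical point, and Lemma~\ref{lm:cone} applies when it has none.
This proves (3) and the final assertion.

Assume (3).
For a Bregman pair, put $u_i=\theta(x_i)$ and $\bar u=\sum_i\mu_iu_i$.
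The standard identity \cite{bmdg}
\begin{align}
 \sumi\mu_id_\Phi(u_i,v)=\sumi\mu_i\Phi(u_i)-\Phi(\bar u)+d_\Phi(\bar u,v) \label{eq:compensation}
\end{align}
shows that $\theta^{-1}(\bar u)$ is the unique centroid and that \eqref{eq:equiv} holds there.
For a conical pair, write \eqref{eq:conical} as $d(x,y)=\phi(x)+\psi(y)-r(y)\kappa(x,\omega(y))$.
Applying $r\partial_r$ in the variable $y$ gives $(r\partial_r\psi)(y)-r(y)\kappa(x,\omega(y))$.
This must vanish at $x=y$, so it equals
\begin{align*}
 -r(y)\left[\kappa(x,\omega(y))-\kappa(y,\omega(y))\right]=d(x,y)-\phi(x)+\phi(y)\;.
\end{align*}
Thus $r\partial_r$ satisfies \eqref{eq:euler}, and Lemma~\ref{lm:euler} gives (1).
\end{proof}

We say that $d$ is \emph{Bregman in coordinates} if it belongs to some Bregman pair.

\begin{corollary}[One Reference Point]\label{cor:bv}
Let $d$ be regular.
Suppose there is one point $z\in M$ such that
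\begin{align}
 \sumi\mu_id(x_i,z)=\sumi\mu_id(x_i,y)+d(y,z) \label{eq:bv}
\end{align}
whenever $n=2$ and $y$ is a centroid.
Then $d$ is Bregman in coordinates, and \eqref{eq:bv} holds for all $z$ and all $n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\phi=d(\cdot,z)$, which has a minimum at $z$, and then use \eqref{eq:compensation}.
\end{proof}

There are also several ways to reach the Bregman conclusion without assuming a critical point.

\begin{corollary}\label{cor:rigid}
Let $d$ be regular with a differentiable potential $\phi$.
Each of the following conditions implies that $d$ is Bregman in coordinates.
\begin{enumerate}
 \item[(a)] The potential $\phi$ is bounded below, and $d(x_0,\cdot)$ has compact sublevel sets for some $x_0$.
 \item[(b)] The divergence $d$ is symmetric. In this case $d(x,y)=\frac12\norm{\theta(x)-\theta(y)}^2$ for a diffeomorphism $\theta:M\to\R^\ell$.
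 \item[(c)] The divergence $d$ has $\ell$ differentiable potentials that are affinely independent modulo constants. This is automatic when $\ell=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $y_t$ be an integral curve of $-\xi$ and put $u(t)=d(x_0,y_t)$.
By \eqref{eq:euler},
\begin{align*}
 u'=-u+\phi(x_0)-\phi(y_t)\leq-u+\phi(x_0)-\inf\phi\;,
\end{align*}
so $u$ is bounded for $t\geq0$.
The curve therefore exists for all $t\geq0$ and has a limit point $z$ as $t\to\infty$.
By Lemma~\ref{lm:k}, $k_z=0$ and $z$ is a critical point of $\phi$.

(b) Let $\xi_x$ and $\xi_y$ denote $\xi$ acting on the first and second variables.
By \eqref{eq:euler} and symmetry,
\begin{align*}
 \xi_yd=d-\phi(x)+\phi(y)\;,\qquad\xi_xd=d-\phi(y)+\phi(x)\;.
\end{align*}
Equating $\xi_x\xi_yd$ with $\xi_y\xi_xd$ shows that $2\phi-\xi\phi$ is constant.
Since $\xi\phi=g(\xi,\xi)\geq0$, the function $\phi$ is bounded below.
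By symmetry and (R3), part (a) applies.
The mixed derivative of $d_\Phi(u,v)$ is minus the Hessian of $\Phi$ at $v$, so symmetry makes this Hessian constant.
Thus $\Phi$ is quadratic, and the boundary condition forces $C=\R^\ell$.
A linear change of coordinates gives the stated form.

(c) Write the potentials as $\phi,\phi+a_1,\ldots,\phi+a_{\ell-1}$, with the $a_j$ linearly independent and $a_j(x_0)=0$.
All their affine combinations are potentials, so we may assume that none of these has a critical point.
Let $A$ be the span of the $a_j$.
For $a\in A$ with gradient $\xi_a$, subtracting two instances of \eqref{eq:euler} gives
\begin{align}
 \partial_2d(x,y)[\xi_a(y)]=a(y)-a(x)\;. \label{eq:affine}
\end{align}
Hence $\xi_a$ vanishes nowhere unless $a=0$.
Since $\xi+\xi_a$ also vanishes nowhere, the fields $\xi,\xi_{a_1},\ldots,\xi_{a_{\ell-1}}$ form a frame on $M$.
The derivative of $y\mapsto k_y$ is $k_y$ along $\xi$, and by \eqref{eq:affine} it is $a$ along $\xi_a$.

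Let $\Lambda$ be a finite linear combination of point evaluations that annihilates $A$ and $k_{x_0}$, and put $u(y)=\Lambda k_y$.
Then $\xi u=u$ and $\xi_{a_j}u=0$, so $u$ solves a homogeneous linear differential equation along every smooth path.
As $u(x_0)=0$ and $M$ is connected, $u$ vanishes identically.
Since $\Lambda$ was arbitrary, every $k_y$ lies in $A+\R k_{x_0}$, and Lemma~\ref{lm:rank} applies.
\end{proof}

The count in (c) is sharp for every $\ell\geq2$.
Take the product of the cylinder in Example~\ref{ex:cone} with $\R^{\ell-2}$, and add the squared Euclidean distance on the second factor.
The resulting regular divergence is not Bregman in any coordinates.
Its potentials $a+\norm{u}^2+c\cdot u$, for $c\in\R^{\ell-2}$, include $\ell-1$ that are affinely independent modulo constants.

\section{Result for Metric Spaces}\label{sec:metric}

Lemma~\ref{lm:apex} obtains linearity from differentiability at the minimum of $\phi$.
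For squared distances, we now determine what is left when all smoothness is removed.
Given a metric space $(\Sigma,\alpha)$ of diameter at most $\pi$, the \emph{Euclidean cone} over $\Sigma$ is $[0,\infty)\times\Sigma$, with $\{0\}\times\Sigma$ collapsed to a point called the apex.
The squared distance between $(r,p)$ and $(s,q)$ is $r^2+s^2-2rs\cos\alpha(p,q)$ \cite{bbi}.

\begin{theorem}\label{thm:metric}
Let $(M,\rho)$ be a metric space in which every weighted collection has a centroid for $d=\rho^2$, and let $z\in M$.
The following are equivalent:
\begin{enumerate}
 \item the function $\rho(\cdot,z)^2$ is a potential for $\rho^2$;
 \item there is an isometric embedding of $M$ in a Euclidean cone which sends $z$ to the apex, and under which every centroid in $M$ remains a centroid in the cone.
\end{enumerate}
\end{theorem}

Condition (1) is the metric form of the formula $\operatorname{Var}X=\mathbb E\norm{X}^2-\norm{\mathbb EX}^2$.
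To analyze it, write
\begin{align*}
 \abs{x}=\rho(x,z)\;,\qquad\ip xy=\tfrac12\left(\abs x^2+\abs y^2-\rho(x,y)^2\right)\;.
\end{align*}
The triangle inequality gives $\abs{\ip xy}\leq\abs x\abs y$.
For a nonnegative measure $\nu=\sum_i\nu_i\delta_{x_i}$ of total mass at most one, put $\ip\nu y=\sum_i\nu_i\ip{x_i}y$.
Placing the missing mass at $z$ produces a weighted collection whose average divergence from $y$ is
\begin{align}
 \sumi\nu_i\abs{x_i}^2-\left(2\ip\nu y-\abs y^2\right)\;. \label{eq:objective}
\end{align}
Its centroids are therefore the maximizers in
\begin{align*}
 F(\nu)=\max_{y\in M}\left(2\ip\nu y-\abs y^2\right)\;.
\end{align*}
The function $F$ is convex and nonnegative, and $F(\delta_y)=\abs y^2$.
In the next three lemmas we assume (1).
It says that every maximizer $y$ satisfies $F(\nu)=\abs y^2$, or equivalently $F(\nu)=\ip\nu y$.

\begin{lemma}\label{lm:homog}
For $0\leq t\leq1$, we have $F(t\nu)=t^2F(\nu)$.
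\end{lemma}

\begin{proof}
The function $f(t)=F(t\nu)$ is a finite supremum of affine functions, so it is convex and continuous on $[0,1]$.
Suppose that $f$ is differentiable at $t\in(0,1)$, and let $y$ be a maximizer for $t\nu$.
Then $f'(t)=2\ip\nu y=2f(t)/t$.
Thus the locally Lipschitz function $f(t)/t^2$ has derivative zero almost everywhere on $(0,1)$, and it is constant.
\end{proof}

\begin{lemma}\label{lm:cs}
For every $y\in M$, we have $\ip\nu y\leq\abs y\sqrt{F(\nu)}$.
\end{lemma}

\begin{proof}
We may assume that $a=\abs y>0$.
Fix $b>\sqrt{F(\nu)}$ and put $\tau=\min(a,b)$.
By Lemma~\ref{lm:homog}, $F$ is at most $\tau^2$ at both $(\tau/a)\delta_y$ and $(\tau/b)\nu$.
For $0<\epsilon<1$, let
\begin{align*}
 \nu_\epsilon=(1-\epsilon)\delta_y+\epsilon\nu\;,\qquad m=(1-\epsilon)a+\epsilon b\;.
\end{align*}
The measure $(\tau/m)\nu_\epsilon$ is a convex combination of the two measures above, with weights $(1-\epsilon)a/m$ and $\epsilon b/m$.
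Convexity and Lemma~\ref{lm:homog} give $F(\nu_\epsilon)\leq m^2$.
Using $y$ as a competitor in the definition of $F(\nu_\epsilon)$, we obtain
\begin{align*}
 a^2+2\epsilon\left(\ip\nu y-a^2\right)\leq\big(a+\epsilon(b-a)\big)^2\;.
\end{align*}
The first-order terms in $\epsilon$ give $\ip\nu y\leq ab$.
Now let $b$ decrease to $\sqrt{F(\nu)}$.
\end{proof}

For $x,y\neq z$, define $\alpha(x,y)\in[0,\pi]$ by $\ip xy=\abs x\abs y\cos\alpha(x,y)$.
The following lemma is a counterpart of \cite[Theorem 2.2]{lm}, with Lemma~\ref{lm:cs} replacing the scaling operation assumed there.

\begin{lemma}\label{lm:triangle}
The function $\alpha$ satisfies the triangle inequality.
\end{lemma}

\begin{proof}
Fix $x_1,x_2,w\neq z$, and write $\beta=\alpha(x_1,x_2)$ and $\alpha_i=\alpha(x_i,w)$.
Let $\nu=\nu_1\delta_{x_1}+\nu_2\delta_{x_2}$ have mass one, and put $c_i=\nu_i\abs{x_i}$.
For every $y$, the triangle inequality for $\rho$ gives
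\begin{align*}
 \nu_1\rho(x_1,y)^2+\nu_2\rho(x_2,y)^2\geq\nu_1\nu_2\,\rho(x_1,x_2)^2\;.
\end{align*}
By \eqref{eq:objective}, this says that $F(\nu)\leq c_1^2+c_2^2+2c_1c_2\cos\beta$.
Lemma~\ref{lm:cs} at $w$ now yields
\begin{align}
 c_1\cos\alpha_1+c_2\cos\alpha_2\leq\left(c_1^2+c_2^2+2c_1c_2\cos\beta\right)^{1/2}\;. \label{eq:angles}
\end{align}
The ratio $c_1:c_2$ is arbitrary, so by homogeneity \eqref{eq:angles} holds for all $c_1,c_2>0$.

Suppose that $\beta>\alpha_1+\alpha_2$, and write $\beta=\beta_1+\beta_2$ with $\alpha_i<\beta_i<\pi$.
Take $c_1=\sin\beta_2$ and $c_2=\sin\beta_1$.
The right side of \eqref{eq:angles} equals $\sin\beta$.
The left side strictly exceeds $\sin\beta_2\cos\beta_1+\sin\beta_1\cos\beta_2=\sin\beta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
The case $M=\{z\}$ is trivial.
Assume (1).
By Lemma~\ref{lm:triangle}, $\alpha$ is a pseudometric on $M\setminus\{z\}$.
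Let $\Sigma$ be its metric quotient.
By the definition of $\alpha$, sending $z$ to the apex and $x\neq z$ to $(\abs x,[x])$ embeds $M$ isometrically in the cone over $\Sigma$.
For a weighted collection in $M$, regarded as a measure $\mu$, Lemma~\ref{lm:cs} shows that the average squared distance to any point $(s,[w])$ of the cone is
\begin{align*}
 \sumi\mu_i\abs{x_i}^2+s^2-2s\frac{\ip\mu w}{\abs w}
 &\geq\sumi\mu_i\abs{x_i}^2+s^2-2s\sqrt{F(\mu)}\\
 &\geq\sumi\mu_i\abs{x_i}^2-F(\mu)\;.
\end{align*}
The last quantity is the minimum over $M$, which proves (2).

Conversely, in a cone, the average squared distance from points $(r_i,p_i)$ to $(s,q)$ is $\sum_i\mu_ir_i^2+s^2-2s\,m(q)$, where $m(q)=\sum_i\mu_ir_i\cos\alpha(p_i,q)$.
At a centroid, minimality in $s$ forces $s=0$ or $s=m(q)$.
In both cases the average equals $\sum_i\mu_ir_i^2-s^2$, so (2) implies (1).
\end{proof}

\section{Discussion}

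When the center of the data is chosen by the divergence, equivalence of the two informations expresses a homogeneity along one vector field.
This gives a cone, and the cone becomes a linear space when its apex is a smooth point.
The infinitesimal geometry of such fields is studied under the name of radiant structures in \cite{fox}.

For regular divergences, Corollary~\ref{cor:bv} reaches the conclusion of \cite{heskes} from a one-sided identity at a single point.
The continuity assumed in \cite{heskes} would not suffice for this.
The cone over a circle whose length is not $2\pi$ is a non-Euclidean metric on the plane, and by the last paragraph of the proof above, its square satisfies \eqref{eq:bv} at the apex.

Condition (R3) cannot simply be omitted either.
Let $M$ be the plane with the segment $\{1\}\times[-1,1]$ removed.
Let $\chi_1$ and $\chi_2$ be nonzero, nonnegative bump functions supported in the half-plane $\{x_1<0\}$ and the interval $[-\frac12,\frac12]$ respectively.
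Put $h(y)=y_1\chi_2(y_2/y_1)$ for $y_1>1$, and $h(y)=0$ elsewhere on $M$.
Then
\begin{align*}
 d(x,y)=\norm{x-y}^2+\chi_1(x)h(y)
\end{align*}
satisfies (R1), (R2), and \eqref{eq:euler} with $\phi(x)=\norm x^2$ and $\xi(y)=y$.
This potential has a minimum.
However, the differences $d(\cdot,y)-d(\cdot,y')$ span three dimensions modulo constants, whereas a Bregman divergence in two coordinates allows only two.

In clustering, \eqref{eq:equiv} means that the total within-cluster divergence equals a constant minus $\sum_cw_c\phi(y_c)$, where cluster $c$ has weight $w_c$ and centroid $y_c$.
Partitions can then be compared through their weights and centroids alone.
This shortcut is available in phylogenetic tree space \cite{bhv} and in the quadratic Wasserstein space over $\R^\ell$ \cite{ty}, both of which are Euclidean cones.
Theorem~\ref{thm:metric} shows that a cone is the only possible source of the shortcut when $\phi$ is the squared distance to a base point.
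We leave open the classification of arbitrary potentials on nonsmooth metric spaces.

\end{document}
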